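# A SHORT PROOF OF STRONG CONVERGENCE FOR A SPLIT GENERALIZED MIXED EQUILIBRIUM ALGORITHM IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the strong convergence theorem of Osisiogu, Adum and Izuchukwu for split generalized mixed equilibrium problems with relaxed monotone mappings. We keep the conditions under which those authors define and use their algorithm: a solution exists, the resolvents and iterates are defined, $\eta$ is antisymmetric, and $\alpha(v)+\alpha(-v)\ge 0$. The proof bounds the residual from below on a fixed ball that misses the solution set. This gives a one-step inequality that can be iterated directly. We need no bound on the iterates, no subsequence of them, and no auxiliary lemma on real sequences.

*Key words and phrases:* Split equilibrium problem, relaxed monotone mapping, viscosity approximation, self-adaptive step size, strong convergence.

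*2020 Mathematics Subject Classification.* Primary 47H09, 47J25. Secondary 47H05, 49J40.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $S:C\to H$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with constant $k$* if it is $k$-Lipschitz with $0\le k<1$. Its set of fixed points is written $\mathcal F(S)$. A mapping $F:C\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\mu\|Fx-Fy\|^2\qquad\forall x,y\in C.$$
Let $\eta:C\times C\to H$, and let $\alpha:H\to\mathbb R$ be positively homogeneous of degree greater than one. Following Fang and Huang [10], we call $T:C\to H$ *relaxed $\eta$-$\alpha$ monotone* if
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\qquad\forall x,y\in C.$$
A bifunction $\phi:C\times C\to\mathbb R$ is *monotone* if $\phi(x,y)+\phi(y,x)\le0$ for all $x,y\in C$.

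For a proper function $f:C\to(-\infty,+\infty]$, let $G(\phi,T,f,F)$ be the set of $x\in C$ with $f(x)<\infty$ and
$$\phi(x,v)+\langle Tx,\eta(v,x)\rangle+f(v)-f(x)+\langle Fx,v-x\rangle\ge0\qquad\forall v\in C.\tag{1.1}$$
We omit $F$ from the notation when $F=0$. When $T$, $f$ and $F$ vanish, (1.1) is the equilibrium problem of Blum and Oettli [6]. Versions with a relaxed monotone term were solved by hybrid projection methods by Wang, Marino and Wang [20] and by Chen, Song and Wang [7].

Osisiogu, Adum and Izuchukwu [16] linked two such problems by a bounded linear operator $A:H_1\to H_2$:
$$\text{find } x\in G(\phi_1,T_1,f_1,F)\ \text{ such that }\ Ax\in G(\phi_2,T_2,f_2)\cap\mathcal F(S).\tag{1.2}$$
We write $\Gamma$ for the solution set of (1.2). Their method, Algorithm 3.1 below, combines the self-adaptive scheme of Shehu and Iyiola [19] with Moudafi's viscosity step [15] for a contraction $g$. Their main result [16, Theorem 3.3] is that the iterates converge strongly to the point $z=P_\Gamma g(z)$, where $P_\Gamma$ is the metric projection.

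**Remark 1.1.** The proofs of such theorems that we know first bound the iterates. They then select a subsequence along which the residuals vanish, identify its weak cluster points, and finish with a lemma on real sequences. There are two usual ways to make the selection.

(a) In [16], which follows [19], the subsequence realizes the lower limit of an auxiliary quantity, and a lemma of Maingé and Măruşter [14] is applied.

(b) The other way distinguishes two cases by means of Maingé's index lemma [13]. Its most compact form known to us is the lemma of Saejung and Yotkaew [18]. General theorems for sequences of mappings are given in [1, 2, 17].

The two-case argument is still used in recent work such as [8]. Barros, Guigues, Behling and Santos [3] treat Halpern's iteration in $\mathbb R^n$ with another sequence lemma that has a subsequence hypothesis.

We prove the theorem of [16] without this selection. For a suitable point $a$, with $\rho=\operatorname{dist}(a,\Gamma)$, one step of the algorithm satisfies
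$$\|x_{n+1}-z\|^2\le(1-\theta_n)\|x_n-z\|^2+\theta_n\big(\rho^2-\|y_n-a\|^2\big)-c\|e_n\|^2\tag{1.3}$$
for large $n$. Here $y_n$ is the intermediate iterate, $e_n$ is its residual, $c>0$, and $\theta_n\to0$. The middle term can exceed $\theta_n\varepsilon$ only when $y_n$ lies in a fixed ball that misses $\Gamma$. On that ball the residual is bounded away from zero, so the last term eventually absorbs the middle one. Hence $\|x_n-z\|^2-\varepsilon$ is bounded above by a constant times a product of factors $1-\theta_n$.

Several ingredients are classical, and we prove them in the form needed. Lemma 3.1 is the usual resolvent computation (compare [9] and [16, Lemma 3.1]). Lemma 3.2 combines the standard proof of Browder's demiclosedness principle (see [5]) with the description of a fixed point set by half-spaces [4]. Estimate (3.5) is the step size computation of [16, 19]. Weighing the descent term against the viscosity parameter also underlies approach (a). Replacing statements about cluster points by $\varepsilon$–$\delta$ statements about approximate fixed points is familiar from proof mining [11, 12].

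The simplification comes from keeping the term $-\|y_n-a\|^2$ in (1.3), which makes a bound on the iterates unnecessary, and from treating all the constraints through a single residual. Approaches (a) and (b) also need Lemmas 3.1 and 3.2 and two one-step estimates in some form. Their remaining steps, including the proofs of the sequence lemmas, are replaced by Step 3 of the proof of Theorem 3.3.

## 2. PRELIMINARIES

Apart from Banach's contraction principle, the proof of Theorem 3.3 quotes only the following textbook facts.

**Lemma 2.1** (see [5]).

(i) *For $u,v\in H$ and $\theta\in[0,1]$,*
$$\|(1-\theta)u+\theta v\|^2=(1-\theta)\|u\|^2+\theta\|v\|^2-\theta(1-\theta)\|u-v\|^2.$$

(ii) *$P_C$ is nonexpansive. A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,p-z\rangle\le0$ for all $p\in C$.*

(iii) *Every sequence in a bounded closed convex set $K\subset H$ has a subsequence converging weakly to a point of $K$.*

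**Lemma 2.2.** *If $F$ is $\mu$-inverse strongly monotone and $0<s\le2\mu$, then $I-sF$ is nonexpansive.*

*Proof.* Expanding the square gives $\|x-y-s(Fx-Fy)\|^2\le\|x-y\|^2-s(2\mu-s)\|Fx-Fy\|^2$. ∎

Fix $0<r\le b$. For $s\in[r,b]$ and $x\in H$, the *resolvent* $R_sx$ of $(\phi,T,f)$ is a point $p\in C$ with $f(p)<\infty$ and
$$\phi(p,v)+\langle Tp,\eta(v,p)\rangle+f(v)-f(p)+\tfrac1s\langle v-p,p-x\rangle\ge0\qquad\forall v\in C.\tag{2.1}$$
We use resolvents under the following conditions.

- **(R1)** $\eta(x,y)+\eta(y,x)=0$ for all $x,y\in C$.
- **(R2)** $\alpha(x-y)+\alpha(y-x)\ge0$ for all $x,y\in C$.
- **(R3)** The resolvents are defined: (2.1) has a solution for every $x\in H$ and $s\in[r,b]$.

These conditions belong to the setting of [16], although the statement of Theorem 3.3 there does not repeat them. Conditions (R1) and (R2) are hypotheses of Lemmas 2.3, 3.1 and 3.2 of [16], on which that theorem rests. Condition (R3) is contained in the definition there of the resolvent as a mapping from $H$ to $C$. Example 3.1 shows that the theorem is false if any one of the three is omitted.

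## 3. MAIN RESULTS

**Lemma 3.1.** *Let $\phi$ be monotone, $T$ relaxed $\eta$-$\alpha$ monotone and $f$ proper, and assume (R1)–(R3). Then $R_s$ is single-valued, and for $x,y\in H$ and $s,\sigma\in[r,b]$:*

(i) $\|R_sx-R_\sigma y\|\le\|x-y\|+|1-s/\sigma|\,\|y-R_\sigma y\|$;

(ii) *if $R_sy=y$, then* $\|R_sx-y\|^2\le\|x-y\|^2-\|x-R_sx\|^2$.

*In particular, $R_s$ is nonexpansive and $(s,x)\mapsto R_sx$ is continuous.*

*Proof.* Let $p$ and $q$ solve (2.1) for $(s,x)$ and $(\sigma,y)$ respectively. By (R1), the number $m=\langle Tp-Tq,\eta(p,q)\rangle$ is symmetric in $p$ and $q$. Hence $2m\ge\alpha(p-q)+\alpha(q-p)\ge0$ by (R2).

Test the inequality for $p$ at $q$, test the inequality for $q$ at $p$, and add. Since $\phi$ is monotone,
$$\Big\langle p-q,\ \frac{x-p}{s}-\frac{y-q}{\sigma}\Big\rangle\ge m\ge0.\tag{3.1}$$
Multiplying by $s$ and rearranging gives
$$\|p-q\|^2\le\big\langle p-q,\ x-y+(1-s/\sigma)(y-q)\big\rangle .$$
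The Cauchy–Schwarz inequality yields (i), and the case $(s,x)=(\sigma,y)$ yields uniqueness. If $q=y$, then (3.1) gives $\langle p-y,x-p\rangle\ge0$, which is (ii). ∎

**Assumption 3.1.** The data of problem (1.2) and the mapping $g$ satisfy the following.

(i) For $i=1,2$, the set $C_i$ is a nonempty closed convex subset of a real Hilbert space $H_i$. On $C_i$, the bifunction $\phi_i$ is monotone, $T_i:C_i\to H_i$ is relaxed $\eta_i$-$\alpha^{(i)}$ monotone, and $f_i$ is proper. Conditions (R1)–(R3) hold, and the resolvents are denoted by $R^{(i)}_s$.

(ii) $A:H_1\to H_2$ is bounded and linear, and $S:C_2\to H_2$ is nonexpansive.

(iii) $X$ is a closed convex set with $C_1\subset X\subset H_1$. The mapping $g:X\to X$ is a contraction with constant $k$, and $F:X\to H_1$ is $\mu$-inverse strongly monotone with $b\le2\mu$.

(iv) $\Gamma\ne\emptyset$.

For $x\in X$ and $s\in[r,b]$, define the *residual*
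$$E_sx=\big(Ax-SR^{(2)}_sAx,\ \ x-R_s^{(1)}(x-sFx)\big)$$
in the Hilbert space $H_2\times H_1$. Let $L:H_1\to H_2\times H_1$ be the linear operator $Lx=(Ax,x)$.

**Lemma 3.2.** *Under Assumption 3.1 the following hold.*

(i) *$\Gamma=\{x\in X:E_sx=0\}$ for each $s\in[r,b]$.*

(ii) *$\Gamma$ is closed and convex, and for $p\in\Gamma$ and $s\in[r,b]$,*
$$\|E_sx\|^2\le2\langle L^*E_sx,x-p\rangle\qquad\forall x\in X.\tag{3.2}$$

(iii) *If $K\subset X\setminus\Gamma$ is bounded, closed and convex, then there is $\delta>0$ such that $\|E_sy\|^2\ge\delta$ for all $y\in K$ and $s\in[r,b]$.*

*Proof.* (i) Comparing (1.1) with (2.1), we see that $x=R_s^{(1)}(x-sFx)$ means $x\in G(\phi_1,T_1,f_1,F)$, and that $\mathcal F(R^{(2)}_s)=G(\phi_2,T_2,f_2)$. It remains to show that $u=SR_s^{(2)}u$ forces $R_s^{(2)}u=u$, and hence $Su=u$. Take $p\in\Gamma$. Both $S$ and $R_s^{(2)}$ fix $Ap$, so Lemma 3.1(ii) gives
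$$\|u-Ap\|^2\le\|R_s^{(2)}u-Ap\|^2\le\|u-Ap\|^2-\|u-R_s^{(2)}u\|^2,$$
as required.

(ii) The mappings $SR_s^{(2)}$ and $R_s^{(1)}(I-sF)$ are nonexpansive by Lemmas 3.1 and 2.2. Therefore $\|L(x-y)-(E_sx-E_sy)\|\le\|L(x-y)\|$. Squaring gives
$$\|E_sx-E_sy\|^2\le2\langle E_sx-E_sy,L(x-y)\rangle\qquad\forall x,y\in X.\tag{3.3}$$
Taking $y=p\in\Gamma$ gives (3.2). Conversely, if $p\in X$ satisfies (3.2), then the choice $x=p$ gives $E_sp=0$. Each inequality in (3.2) is a continuous affine constraint on $p$, so $\Gamma$ is closed and convex.

(iii) Otherwise $E_{s_j}v_j\to0$ for some $v_j\in K$ and $s_j\in[r,b]$. We may assume that $v_j\rightharpoonup q\in K$ and $s_j\to s\in[r,b]$. By the continuity in Lemma 3.1, $E_{s_j}q-E_{s_j}v_j\to E_sq$ in norm, while $L(q-v_j)\rightharpoonup0$. Apply (3.3) with parameter $s_j$ to the pair $q,v_j$ and let $j\to\infty$. This gives $\|E_sq\|^2\le0$. Thus $q\in K\cap\Gamma$, a contradiction. ∎

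We now state the parameter conditions and the method of [16].

**Assumption 3.2.**

(i) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

(iii) $\liminf_n t_n(2-t_n)>0$.

(iv) $r_n\in[r,b]$.

**Algorithm 3.1.** Start from $x_1\in X$. For $n\ge1$, compute
$$
\begin{aligned}
y_n&=\alpha_ng(x_n)+(1-\alpha_n)x_n,\\
e_n&=E_{r_n}y_n,\\
d_n&=L^*e_n=A^*(I-SR^{(2)}_{r_n})Ay_n+\big(I-R^{(1)}_{r_n}(I-r_nF)\big)y_n,\\
z_n&=y_n-t_n\frac{\|e_n\|^2}{2\|d_n\|^2}\,d_n\qquad(z_n=y_n\text{ if }d_n=0),\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nz_n.
\end{aligned}
$$

In the notation of [16], $\|d_n\|=\Theta(y_n)$ and $\frac12\|e_n\|^2=h(y_n)+l(y_n)$, where $h$ and $l$ are taken at the parameter $r_n$ as in (3.15)–(3.16) there. The algorithm generates a sequence only if the iterates lie in the domain $X$ of $g$ and $F$. This is automatic for $X=H_1$. It is implicit in [16], where $X=C_1$.

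**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_n\}\subset X$ be generated by Algorithm 3.1. Then $\{x_n\}$ converges strongly to the unique point $z\in\Gamma$ with $z=P_\Gamma g(z)$.*

*Proof.* By Lemma 3.2(ii), $P_\Gamma g$ is a contraction of the nonempty closed set $\Gamma$ into itself, so $z$ exists and is unique. Put
$$a=z+\frac{g(z)-z}{1-k},\qquad\rho=\|a-z\|,\qquad\theta_n=(1-k)\alpha_n\in(0,1).$$
Lemma 2.1(ii) gives $P_\Gamma a=z$. Hence $\rho=\operatorname{dist}(a,\Gamma)$.

*Step 1: from $x_n$ to $y_n$.* Define $w_n\in H_1$ by $y_n=(1-\theta_n)w_n+\theta_na$. Then
$$(1-\theta_n)(w_n-z)=(1-\alpha_n)(x_n-z)+\alpha_n\big(g(x_n)-g(z)\big).$$
Since $1-\alpha_n+k\alpha_n=1-\theta_n$, we get $\|w_n-z\|\le\|x_n-z\|$. Also $y_n-a=(1-\theta_n)(w_n-a)$. By Lemma 2.1(i),
$$
\begin{aligned}
\|y_n-z\|^2&=(1-\theta_n)\|w_n-z\|^2+\theta_n\rho^2-\theta_n(1-\theta_n)\|w_n-a\|^2\\
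&\le(1-\theta_n)\|x_n-z\|^2+\theta_n\big(\rho^2-\|y_n-a\|^2\big).
\end{aligned}\tag{3.4}
$$

*Step 2: from $y_n$ to $x_{n+1}$.* Let $\tau_n=\beta_nt_n$. By Assumption 3.2, there are $\kappa>0$ and $n_0$ such that $\tau_n(2-\tau_n)\ge\beta_nt_n(2-t_n)\ge\kappa$ for $n\ge n_0$. In particular, $\tau_n>0$ for these $n$. Put $c=\kappa/\big(4(1+\|A\|^2)\big)$.

We have $2\langle d_n,y_n-z\rangle\ge\|e_n\|^2$ by (3.2), and $\|d_n\|^2\le(1+\|A\|^2)\|e_n\|^2$. If $n\ge n_0$ and $d_n\neq0$, expanding the square gives
$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2-\tau_n(2-\tau_n)\frac{\|e_n\|^4}{4\|d_n\|^2}\le\|y_n-z\|^2-c\|e_n\|^2.\tag{3.5}$$
If $d_n=0$, then $x_{n+1}=y_n$, and $e_n=0$ by (3.2), so the final bound still holds.

*Step 3: conclusion.* Let $\varepsilon>0$. The set
$$K=\{y\in X:\|y-a\|^2\le\rho^2-\varepsilon\}$$
is bounded, closed and convex (possibly empty), and it misses $\Gamma$. Take $\delta$ from Lemma 3.2(iii), and choose $N\ge n_0$ with $\theta_n\rho^2\le c\delta$ for all $n\ge N$. For these $n$,
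$$\theta_n\big(\rho^2-\|y_n-a\|^2\big)-c\|e_n\|^2\le\theta_n\varepsilon.$$
Indeed, if $y_n\notin K$ the bracket is less than $\varepsilon$, and if $y_n\in K$ the left side is at most $\theta_n\rho^2-c\delta\le0$. Together with (3.4) and (3.5), this gives
$$\|x_{n+1}-z\|^2-\varepsilon\le(1-\theta_n)\big(\|x_n-z\|^2-\varepsilon\big)\qquad(n\ge N).$$
Iterating, we obtain
$$\|x_{n+1}-z\|^2\le\varepsilon+\|x_N-z\|^2\prod_{j=N}^n(1-\theta_j).$$
The product tends to $0$ because $\sum_j\theta_j=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to z$. ∎

**Remark 3.1.**

(i) Theorem 3.3 of [16] is the case $X=C_1$, $b<2\mu$. Its further hypotheses of convexity, semicontinuity and hemicontinuity are not used once the resolvents are defined.

(ii) The algorithm in [16] has a stopping test, which implies $d_n=0$ and $x_{n+1}=x_n$. In that event $y_n\in\Gamma$ by Lemma 3.2, and $x_n=x_{n+1}=y_n$. Hence $g(x_n)=x_n\in\Gamma$, so the algorithm has stopped at $z$.

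(iii) The constant $c$ may depend on $n$, provided that $\theta_n/c_n\to0$. Thus Assumption 3.2(ii)–(iii) can be replaced by the conditions that $\tau_n=\beta_nt_n\in(0,2)$ for large $n$ and $\alpha_n/\big(\tau_n(2-\tau_n)\big)\to0$.

The next example plays no part in the proof. It shows why (R1)–(R3) must be read into the statement in [16].

**Example 3.1.** Let $H_i=C_i=X=\mathbb R$, $A=S=I$, $\phi_i=0$, $f_i=0$ and $T_2=F=0$. Take $r=b=r_n=t_n=1$, $\beta_n=\frac12$, $\alpha_n=\frac1{n+1}$ and $x_1=1$. Then
$$x_{n+1}=y_n-\tfrac14\big(y_n-R_1^{(1)}y_n\big).$$
In each case below, $T_1$ is continuous and relaxed $\eta$-$\alpha$ monotone.

(a) *Only (R2) fails.* Let $g=0$, $T_1x=-x/2$, $\eta(x,y)=x-y$ and $\alpha(v)=-v^2/2$. Then $\Gamma=\{0\}$ and $R^{(1)}_1y=2y$. Hence $x_n=(5/4)^{n-1}/n\to\infty$.

(b) *Only (R1) fails.* Let $g=0$, $T_1\equiv1$, $\eta(x,y)=-y(x-y)/2$ and $\alpha=0$. The term $\langle T_1p,\eta(v,p)\rangle$ is the same as in (a), and so are $\Gamma$ and the iterates.

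(c) *Only (R3) fails.* Let $g\equiv1$, $T_1\equiv1$, $\alpha=0$ and $\eta(x,y)=\psi(x)-\psi(y)$, where $\psi(0)=1$ and $\psi(x)=\frac12\max\{x,0\}^2$ for $x\ne0$. Then $\Gamma=\operatorname{argmin}\psi=(-\infty,0)$. The resolvent is undefined at $0$, but $R_1^{(1)}y=y/2$ for $y>0$. All iterates are therefore defined and positive, and they cannot converge to a point of $\Gamma$.

## 4. THE SPLIT PROBLEM WITH A VARIATIONAL INCLUSION CONSTRAINT

The application in [16, Section 4] follows by the same choice of $S$ as there. We use Minty's theorem (see [5]): if $M:H_2\to2^{H_2}$ is maximal monotone and $\lambda>0$, then $(I+\lambda M)^{-1}$ is a single-valued nonexpansive mapping defined on all of $H_2$.

**Corollary 4.1.** *Let $M:H_2\to2^{H_2}$ be maximal monotone, let $F_2:H_2\to H_2$ be $\nu$-inverse strongly monotone, and let $0<\lambda\le2\nu$. Let $S$ be the restriction of $(I+\lambda M)^{-1}(I-\lambda F_2)$ to $C_2$. Suppose that the remaining data satisfy Assumption 3.1(i)–(iii) and Assumption 3.2, and that*
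$$\Omega=\big\{x\in G(\phi_1,T_1,f_1,F):\ Ax\in G(\phi_2,T_2,f_2)\cap(M+F_2)^{-1}(0)\big\}$$
*is nonempty. Then every sequence $\{x_n\}\subset X$ generated by Algorithm 3.1 converges strongly to the unique point $z$ with $z=P_\Omega g(z)$.*

*Proof.* The mapping $S$ is nonexpansive by Minty's theorem and Lemma 2.2. For $u\in C_2$, the equation $Su=u$ is equivalent to $-F_2u\in Mu$. Hence $\Gamma=\Omega$, and Theorem 3.3 applies. ∎

## REFERENCES

[1] K. AOYAMA and F. KOHSAKA, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, **2014**, Article 17.

[2] K. AOYAMA and M. TOYODA, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[3] P. BARROS, V. GUIGUES, R. BEHLING and L.-R. SANTOS, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

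[4] H. H. BAUSCHKE and P. L. COMBETTES, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, **26** (2001), pp. 248–264.

[5] H. H. BAUSCHKE and P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, (2017).

[6] E. BLUM and W. OETTLI, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), pp. 123–145.

[7] M. CHEN, J. SONG and S. WANG, New mixed equilibrium problems and iterative algorithms for fixed point problems in Banach spaces, *J. Appl. Math.*, **2014**, Article ID 193749.

[8] V. COLAO and K. R. FOGLIA, On the convergence of HalpernSGD, arXiv:2601.18906.

[9] P. L. COMBETTES and S. A. HIRSTOAGA, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), pp. 117–136.

[10] Y. P. FANG and N. J. HUANG, Variational-like inequalities with generalized monotone mappings in Banach spaces, *J. Optim. Theory Appl.*, **118** (2003), pp. 327–338.

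[11] F. FERREIRA, L. LEUŞTEAN and P. PINTO, On the removal of weak compactness arguments in proof mining, *Adv. Math.*, **354** (2019), 106728.

[12] U. KOHLENBACH, Quantitative analysis of a Halpern-type proximal point algorithm for accretive operators in Banach spaces, *J. Nonlinear Convex Anal.*, **21** (2020), pp. 2125–2138.

[13] P.-E. MAINGÉ, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), pp. 899–912.

[14] P.-E. MAINGÉ and Ş. MĂRUŞTER, Convergence in norm of modified Krasnoselski–Mann iterations for fixed points of demicontractive mappings, *Appl. Math. Comput.*, **217** (2011), pp. 9864–9874.

[15] A. MOUDAFI, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), pp. 46–55.

[16] U. A. OSISIOGU, F. L. ADUM and C. IZUCHUKWU, Iterative algorithm for split generalized mixed equilibrium problem involving relaxed monotone mappings in real Hilbert spaces, *Aust. J. Math. Anal. Appl.*, **15** (2018), no. 2.

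[17] S. SAEJUNG and K. WONGCHAN, Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces, *Abstr. Appl. Anal.*, **2013**, Article ID 174302.

[18] S. SAEJUNG and P. YOTKAEW, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), pp. 742–750.

[19] Y. SHEHU and O. S. IYIOLA, Strong convergence result for proximal split feasibility problem in Hilbert spaces, *Optimization*, **66** (2017), pp. 2275–2290.

[20] S. H. WANG, G. MARINO and F. H. WANG, Strong convergence theorems for a generalized equilibrium problem with a relaxed monotone mapping and a countable family of nonexpansive mappings in a Hilbert space, *Fixed Point Theory Appl.*, **2010**, Article ID 230304.
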